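# Minimax Estimation under Network Uncertainty: The Role of Reciprocity

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper determines how accurately the interaction effect in a linear spatial autoregressive model can be estimated when the true row-normalized interaction matrix lies within root-mean-square row distance $\delta$ of the observed one. We assume fixed covariates, IID errors, and a bounded number of uncertain links per unit. If the uncertainty set is wide enough and the covariates have low local leverage, the minimax risk equals, up to constants, the value of an explicit convex program that measures non-reciprocity in the observed network. The rate is $n^{-1/2}+\delta^2$ for undirected observed networks. It is $n^{-1/2}+\delta$ when every unit receives an unreciprocated link of non-negligible weight, and every exponent of $\delta$ between one and two occurs. Under the same conditions, with relevant instruments and small $\delta$, the worst-case bias of network-adjusted GMM is of order $\delta$ for every penalty. A one-step estimator based on two quadratic moments attains the minimax rate.

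## 1 Introduction

An estimate of a social interaction effect is computed from a network, and that network is seldom exactly right. A researcher may know which counties share a border without knowing how strongly each influences the others. Errors of this kind can be small for each unit and yet present for all units, so the bias they cause does not shrink as the sample grows.

Several methods remove this bias by adding structure. Lewbel, Qu and Tang (2025) model the misclassification of links. Hayes and Levin (2026) and Li, de Paula and Wang (2026) exploit low-rank or sparse latent networks. Lewbel, Qu and Tang (2024) give conditions under which sufficiently small errors can be ignored. Hoshino (2026) assumes only that the errors lie in a known *uncertainty set* of pairs, and proposes network-adjusted GMM (NA-GMM). He proves that its fixed-weight version has no larger worst-case bias than conventional GMM over a Euclidean ball of network errors. The December 2026 revision of that paper adds sufficient conditions for the continuously updated version to reduce the bias.

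These comparisons raise the question studied here: how small can the worst-case error be over *all* estimators? We answer it for the interaction effect in the linear spatial autoregressive (SAR) model with row-normalized weights, fixed covariates, IID errors, and boundedly many uncertain links per unit. Let $W$ be the observed interaction matrix, and let the true matrix lie within Frobenius distance $\sqrt n\,\delta$ of it. Define

$$
r_n(\delta):=\min_{\lambda:\ \sum_i\lambda_i=1} r_n(\delta,\lambda),\qquad
r_n(\delta,\lambda):=\|\lambda\|+\sqrt n\,\delta\,\|W\Lambda-\Lambda W^\top\|+n\delta^2\|\lambda\|_\infty,
\tag{1.1}
$$

where $\Lambda=\operatorname{diag}(\lambda)$. We construct an estimator with risk $O(r_n(\delta))$. We then prove that no estimator has risk of smaller order, provided that the uncertainty set is wide enough and the covariates have low local leverage.

The middle term in (1.1) can be made zero whenever the observed network is undirected, even if the true network is directed. The unavoidable cost of network uncertainty is then of order $\delta^2$. By contrast, under the same conditions and with relevant instruments, NA-GMM has worst-case bias of order $\delta$ for every penalty. Its bias can therefore be reduced in order on undirected networks, but only by a constant factor on sufficiently non-reciprocal ones.

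The closest general results are those of Armstrong and Kolesár (2021) and Bonhomme and Weidner (2022) on optimal procedures under local misspecification. The former show that, for given moment conditions and a Euclidean bound on their violation, the optimal weight has the ridge form that also appears in fixed-weight NA-GMM. Our analysis does not fix the moments or require $\delta$ to shrink with $n$, and the term that governs the undirected case is invisible in a first-order expansion. The use of convex duality to match upper and lower bounds follows Donoho (1994).

Our constructions also draw on several established ideas. Learning about social interactions from a contrast of variances goes back to Glaeser, Sacerdote and Scheinkman (1996) and Graham (2008). Quadratic moments are standard for SAR models (Lee, 2007), and we choose them to be orthogonal to the network errors in the sense of Neyman (1959). The invariance of Gaussian simultaneous equations under rotation is classical; see Rubio-Ramírez, Waggoner and Zha (2010). The main work in our lower bound is to find a rotation that preserves zero diagonals, non-negative weights, unit row sums and the uncertainty set exactly, on a network that may be connected and arbitrarily large.

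**Paper Outline.**

Section 2 describes the model, introduces the estimator, and bounds its risk. Section 3 states the matching lower bound, evaluates the rate for several kinds of networks, and derives the order of the worst-case bias of NA-GMM. Section 4 concludes. All proofs are in the Appendix.

**Notation.**

We use $\|\cdot\|$ for the Euclidean norm of a vector and the Frobenius norm of a matrix. For vectors, $\|\cdot\|_1$ and $\|\cdot\|_\infty$ have their usual meaning. For matrices, they are the largest absolute column sum and row sum. The vector of ones is $\mathbf 1$, and $\iota_i$ is the $i$-th unit vector. The positive constants $c$ and $C$ depend only on the fixed quantities in the assumptions, and never on $n$, $\delta$ or $\lambda$. The same holds for the constants implicit in $O(\cdot)$ and $\asymp$.

## 2 An Estimator Based on Reciprocity

### 2.1 Setup

The vector $Y\in\mathbb R^n$ of outcomes satisfies

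$$
Y=\alpha_0GY+X\beta_0+\varepsilon .
$$

The researcher observes $Y$, $X$, a matrix $W$, and an uncertainty set $\mathcal U$ of ordered pairs of distinct units. The true matrix $G$ is unknown, and $D:=G-W$ is the network error. Both $G$ and $W$ are non-random, and their relation to $X$ is unrestricted. Put $\mathcal U(i):=\{j:(i,j)\in\mathcal U\}$. We say that $i$ and $j$ are *linked* if $W_{ij}+W_{ji}>0$.

Let $\theta=(\alpha,\beta^\top)^\top$ range over a fixed compact box $\Theta$ with non-empty interior on which $|\alpha|<1$. Let $\vartheta=(\theta^\top,\sigma)^\top$ range over $\bar\Theta:=\Theta\times[\underline\sigma,\bar\sigma]$, where $0<\underline\sigma<\bar\sigma$.

**Assumption 2.1.** (i) $X$ is non-random with uniformly bounded entries, and the smallest eigenvalue of $X^\top X/n$ is bounded away from zero. (ii) The $\varepsilon_i$ are IID with mean zero, variance $\sigma_0^2$, and $\mathbb E\varepsilon_i^4\le\bar\kappa\sigma_0^4$ for a constant $\bar\kappa\ge3$.

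**Assumption 2.2.** There are constants $k$, $\bar m$ and $\bar M$ such that:

(i) $W$ is non-negative, $W\mathbf 1=\mathbf 1$, $W_{ij}=0$ for $(i,j)\notin\mathcal U$, and each unit is linked to at most $k$ others.

(ii) Each unit occurs at most $\bar m$ times in each coordinate of $\mathcal U$.

(iii) $\|(I-\alpha W)^{-1}\|_1\le\bar M/2$ on $\Theta$.

For $\delta\in[0,1]$, let $\mathcal P_n(\delta)$ be the set of models with $\vartheta_0\in\bar\Theta$, errors as in Assumption 2.1(ii), and a non-negative matrix $G$ supported on $\mathcal U$ such that

$$
G\mathbf 1=\mathbf 1,\qquad \|(I-\alpha_0G)^{-1}\|_1\le\bar M,\qquad \|G-W\|^2\le n\delta^2 .
$$

The boundedness conditions parallel those in Section 4.2 of Hoshino (2026). We add row normalization because otherwise $\alpha_0$ and $G$ could simply be rescaled against each other. The minimax risk is

$$
\mathcal R_n(\delta):=\inf_{\hat\alpha}\ \sup_{\mathcal P_n(\delta)}\mathbb E|\hat\alpha-\alpha_0| .
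$$

### 2.2 The estimator

Write $A(\alpha):=I-\alpha W$ and $e(\theta):=A(\alpha)Y-X\beta$. Define a symmetric matrix $L$ by setting $L_{jl}=1$ if $j$ and $l$ both belong to $\{i\}\cup\mathcal U(i)$ for some $i$, and $L_{jl}=0$ otherwise. For non-random weights $\lambda$ with $\mathbf 1^\top\lambda=1$, let $H_\lambda:=W\Lambda-\Lambda W^\top$ and

$$
T_1(\theta):=\frac{e(\theta)^\top A(\alpha)LA(\alpha)^\top e(\theta)}{n(1-\alpha)^2},\qquad
T_2(\theta):=e(\theta)^\top A(\alpha)\Lambda\, e(\theta).
$$

Both statistics have mean $\sigma_0^2$ when $\theta=\theta_0$ and $D=0$. The next lemma describes how they respond to departures from that point.

**Lemma 2.1.** Suppose that Assumptions 2.1 and 2.2 hold, and let $\Delta:=\delta+\|\theta-\theta_0\|$. Uniformly over $\mathcal P_n(\delta)$ and $\theta\in\Theta$,

$$
\begin{aligned}
\mathbb E\,T_1(\theta)&=\sigma_0^2+2\sigma_0^2\,\frac{\alpha_0-\alpha}{1-\alpha}+O(\Delta^2),\\
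\mathbb E\,T_2(\theta)&=\sigma_0^2+O\big(\sqrt n\,\Delta\|H_\lambda\|+n\Delta^2\|\lambda\|_\infty\big).
\end{aligned}
$$

To first order, $T_1$ depends on the true network only through its row sums. If $H_\lambda=0$, then $T_2$ depends on it to first order only through its diagonal. Both are known, even though the network is not.

Let $\tilde\vartheta$ be the Gaussian quasi-maximum likelihood estimator over $\bar\Theta$ that treats $W$ as correct (Lee, 2004). Our estimator is

$$
\hat\alpha_\lambda:=\tilde\alpha+(1-\tilde\alpha)\,\frac{T_1(\tilde\theta)-T_2(\tilde\theta)}{2\tilde\sigma^2}.
$$

**Theorem 2.1 (Upper bound).** Suppose that Assumptions 2.1 and 2.2 hold. Then, for every $\delta\in[0,1]$ and every $\lambda$ with $\mathbf 1^\top\lambda=1$,

$$
\sup_{\mathcal P_n(\delta)}\mathbb E|\hat\alpha_\lambda-\alpha_0|\le C\,r_n(\delta,\lambda).
$$

The three terms of $r_n(\delta,\lambda)$ correspond to sampling error, first-order bias and second-order bias. The theorem requires neither normality nor relevant instruments.

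## 3 Limits of Bias Reduction in SAR Models

### 3.1 Minimax lower bound

A lower bound needs an uncertainty set that leaves room to alter the network. To state this requirement, partition the units into *cells*, and call two distinct cells adjacent if a link joins them. Let $q$ be the maximum degree of the resulting graph of cells. Let $d(i,j)\in\{0,1,\ldots,\infty\}$ be the distance in that graph between the cells of $i$ and $j$.

**Assumption 3.1 (Width and leverage).** There are a partition into cells, a fixed interior point $\vartheta^\circ$ of $\bar\Theta$ with $\alpha^\circ\ne0$, and a constant $\bar p<1/(2k+4)$ such that:

(i) $(i,j)\in\mathcal U$ whenever $i\ne j$ and $d(i,j)\le q+2$.

(ii) In every cell $\mathcal C$, the orthogonal projection onto the span of $\mathbf 1_{\mathcal C}$ and $(X\beta^\circ)_{\mathcal C}$ has all diagonal entries at most $\bar p$.

If the cells are classrooms or villages with no links between them, part (i) says only that every pair within a cell is uncertain. Part (ii) says that cells are large relative to the number of links per unit and contain no outlying value of $X_i^\top\beta^\circ$. For a binary treatment given to half of each cell, it holds when cells have more than $4k+8$ units. With independently drawn covariates and $\beta^\circ\neq0$, it can fail in some cells.

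If $\beta^\circ=0$ is an admissible choice, part (ii) holds for any covariates once cells have at least $2k+5$ units. Any connected component with that many units can be cut along a spanning tree into connected cells of sizes between $2k+5$ and $(k+1)(2k+5)$. If all components are that large, it then suffices that $\mathcal U$ contain all pairs within a network distance that depends only on $k$.

**Example 3.1 (A connected network).** Place the units on a ring, with links between adjacent units only, so that $k=2$. Let $X$ contain an intercept and the indicator of every sixth unit. Take consecutive stretches of 54 units as cells. All leverages are at most $1/9$, so Assumption 3.1 holds for any $\beta^\circ$ if $\mathcal U$ contains all pairs at most four cells apart.

**Theorem 3.1 (Minimax rate).** Suppose that Assumptions 2.1, 2.2 and 3.1 hold. Then, for every $\delta\in[0,1]$,

$$
c\,r_n(\delta)\le\mathcal R_n(\delta)\le C\,r_n(\delta).
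$$

The lower bound holds even if the errors are known to be Gaussian and $\vartheta_0$ is known to lie in a given fixed neighborhood of $\vartheta^\circ$. Moreover, $\mathcal P_n(\delta)$ contains two models under which $Y$ has exactly the same distribution and whose interaction effects differ by at least $c\delta^2$.

The last statement shows that no higher-order correction can reduce the worst-case bias below order $\delta^2$ under these assumptions.

### 3.2 Rates for specific networks

Every admissible $\lambda$ has $\|\lambda\|\ge n^{-1/2}$ and $\|\lambda\|_\infty\ge1/n$. Taking $\lambda=\mathbf 1/n$ for the upper bound and using $\|W\|\le\sqrt n$, we obtain

$$
n^{-1/2}+\delta^2\le r_n(\delta)\le n^{-1/2}+3\delta .
\tag{3.1}
$$

Reciprocity determines where a network falls in this range. We say that $i$ *names* $j$ if $W_{ij}>0$.

**Proposition 3.1.** Suppose that Assumption 2.2(i) holds and that the positive entries of $W$ are bounded away from zero.

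(i) If $W$ is the row-normalized adjacency matrix of an undirected graph with degrees $k_i$, then $r_n(\delta)\asymp n^{-1/2}+\delta^2$. The weights $\lambda_i\propto1/k_i$ attain this order for all $\delta$.

(ii) If every unit is named by some unit that it does not name, then $r_n(\delta)\asymp n^{-1/2}+\delta$.

(iii) If no two units name each other, and exactly $n_0\ge1$ units are named by nobody, then

$$
r_n(\delta)\asymp\min\{n^{-1/2}+\delta,\ n_0^{-1/2}+n\delta^2/n_0\}.
$$

In case (i), the estimator needs no knowledge of $\delta$. Under the assumptions of Theorem 3.1, uniform $\sqrt n$-estimation is then possible if and only if $\delta=O(n^{-1/4})$. Case (iii) shows that units named by nobody can substitute for reciprocity. Intuitively, their errors do not feed back into the outcomes of others through the observed network.

**Proposition 3.2 (Intermediate exponents).** For every $\gamma\in(1,2)$, there is a sequence of ring networks satisfying Assumptions 2.1, 2.2 and 3.1 such that, for all $\delta\in(0,1]$,

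$$
c\,\delta^\gamma\le\liminf_{n\to\infty}\mathcal R_n(\delta)\le\limsup_{n\to\infty}\mathcal R_n(\delta)\le C\,\delta^\gamma ,
$$

with constants that may depend on $\gamma$.

### 3.3 Worst-case bias of NA-GMM

Let $Z$ be a matrix of instruments with rows $Z_i^\top$ and a fixed number of columns, and let $\Omega$ be a symmetric weight matrix. Put

$$
\varphi(\theta):=\frac1n\mathbb E[Z^\top e(\theta)],\qquad
\Xi:=\frac{|\mathcal U|}{n^2}\sum_{(i,j)\in\mathcal U}Z_iZ_i^\top\,\mathbb E Y_j^2 .
$$

The pseudo-true value of NA-GMM with penalty $\rho$, as defined by Hoshino (2026), is

$$
\theta^*_\rho\in\arg\min_{\theta\in\Theta}\ \varphi(\theta)^\top\big(\Omega^{-1}+\alpha^2\Xi/\rho\big)^{-1}\varphi(\theta).
$$

The case $\rho=\infty$ is conventional GMM, which includes two-stage least squares.

**Proposition 3.3.** Suppose that Assumptions 2.1, 2.2 and 3.1 hold, and let $\mu^\circ:=A(\alpha^\circ)^{-1}X\beta^\circ$. Suppose that $Z$ and $\Omega$ are non-random with bounded entries. Suppose also that the eigenvalues of $\Omega$ and $Z^\top Z/n$ are bounded away from zero, as are those of $J^\top J$, where $J:=Z^\top(W\mu^\circ,X)/n$. Then there are $c,C,\delta_0>0$ such that, for all $\rho\in(0,\infty]$ and $\delta\le\delta_0$,

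$$
c\,\delta\le\sup_{\mathcal P_n(\delta):\ \vartheta_0=\vartheta^\circ}|\alpha^*_\rho-\alpha_0|\le C\,\delta .
$$

Thus the penalty affects only the constant in the worst-case bias. The order $\delta$ is optimal in case (ii) of Proposition 3.1. In case (i), $\hat\alpha_\lambda$ replaces it by $\delta^2$.

**Remark 3.1 (Scope of the improvement).** The estimator $\hat\alpha_\lambda$ relies on independent errors with a common variance. Hoshino (2026) assumes this in his asymptotic analysis, but linear instruments do not need it. Also, the gain concerns errors spread thinly over many weights. If every non-zero $D_{ij}$ is of order one, then $n^{-1}\sum_{i,j}|D_{ij}|=O(\delta^2)$, and the linear moments are already violated only by $O(\delta^2)$.

## 4 Conclusion

We derived the minimax rate for the interaction effect in a row-normalized SAR model with IID errors and bounded uncertainty sets, under a width and leverage condition. The rate is determined by the non-reciprocity of the observed network. For undirected networks, a simple one-step correction has error of order $n^{-1/2}+\delta^2$, whereas NA-GMM has worst-case bias of order $\delta$.

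Several questions remain. Our bounds match only up to constants, which depend on the size of the uncertainty sets, and we have not studied finite-sample performance numerically. Theorem 2.1 also covers narrow uncertainty sets, but we do not claim that it is sharp for them. Rates for $\beta_0$, and for heteroskedastic or endogenous errors, are not addressed here.

# Appendix

## A Technical Appendix

Write $M:=(I-\alpha_0G)^{-1}$, $M_0:=A(\alpha_0)^{-1}$ and $\mu:=MX\beta_0$. We use three elementary facts.

**(F1)** The matrices $W$, $G$, $L$, $M$ and $A(\alpha)^{\pm1}$ have bounded absolute row and column sums, and hence bounded operator norms. The entries of $\mu$ are bounded. If $B$ is supported on $\mathcal U$ and $x$ has bounded entries, then $\|Bx\|+\|B^\top x\|\le C\|B\|$. Since $M-M_0=\alpha_0MDM_0$, it follows that

$$
\|M-M_0\|+\|\mu-M_0X\beta_0\|\le C\sqrt n\,\delta .
$$

**(F2)** For any non-random matrix $R$ and vector $z$, $\operatorname{Var}(\varepsilon^\top R\varepsilon+z^\top\varepsilon)\le C(\|R\|^2+\|z\|^2)$.

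**(F3)** If the eigenvalues of $Q$ and $Q'$ lie in a fixed compact subset of $(0,\infty)$, the Kullback–Leibler divergence between $N(x,Q^{-1})$ and $N(x',Q'^{-1})$ is $\asymp\|Q-Q'\|^2+\|x-x'\|^2$. This follows from the closed form of the divergence, since $y-1-\log y\asymp(y-1)^2$ on compact subsets of $(0,\infty)$.

### A.1 Proof of Lemma 2.1

Let $A=A(\alpha)$, $B:=\alpha_0G-\alpha W=A-M^{-1}$, and $N:=BM$. Then

$$
e(\theta)=\zeta+(I+N)\varepsilon,\qquad \zeta:=B\mu+X(\beta_0-\beta),\qquad NA=B+NB .
$$

By (F1), the norms of $B$, $N$ and $\zeta$ are at most $C\sqrt n\,\Delta$. Hence, for any symmetric $P$,

$$
\mathbb E[e(\theta)^\top Pe(\theta)]=\sigma_0^2\operatorname{tr}P+2\sigma_0^2\operatorname{tr}(PN)+O(n\Delta^2\|P\|_{\rm op}).
\tag{A.1}
$$

First take $P=ALA^\top$. The $i$-th rows of $A$ and $B$ are supported on $\{i\}\cup\mathcal U(i)$, and $L$ equals one on all pairs from that set. These rows sum to $1-\alpha$ and $\alpha_0-\alpha$, respectively. Therefore $\operatorname{tr}P=n(1-\alpha)^2$ and

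$$
\operatorname{tr}(PN)=\operatorname{tr}(LA^\top B)+\operatorname{tr}(LA^\top NB)=n(1-\alpha)(\alpha_0-\alpha)+O(n\Delta^2).
$$

Substitution in (A.1) gives the first claim.

Next take $P=(A\Lambda+\Lambda A^\top)/2=A\Lambda+(\alpha/2)H_\lambda$. Then $\operatorname{tr}P=1$, $\|P\|_{\rm op}\le C\|\lambda\|_\infty$, and

$$
\operatorname{tr}(PN)=\operatorname{tr}(\Lambda B)+\operatorname{tr}(\Lambda NB)+(\alpha/2)\operatorname{tr}(H_\lambda N).
$$

The first term vanishes because $B$ has a zero diagonal. By the Cauchy–Schwarz inequality, the other two are $O(n\Delta^2\|\lambda\|_\infty)$ and $O(\sqrt n\,\Delta\|H_\lambda\|)$. ∎

### A.2 Proof of Theorem 2.1

**Lemma A.1.** Under Assumptions 2.1 and 2.2, $\mathbb E\|\tilde\vartheta-\vartheta_0\|^2\le C(n^{-1}+\delta^2)$ uniformly over $\mathcal P_n(\delta)$.

*Proof.* The working model is $N(\mu_\theta,Q_\vartheta^{-1})$, where $\mu_\theta:=A(\alpha)^{-1}X\beta$ and $Q_\vartheta:=A(\alpha)^\top A(\alpha)/\sigma^2$. Let $\mathrm{KL}(\vartheta_0,\vartheta)$ be the divergence within this model. We first show that

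$$
\mathrm{KL}(\vartheta_0,\vartheta)\ge cn\|\vartheta-\vartheta_0\|^2 .
\tag{A.2}
$$

With $\omega:=\|W\|^2/n\in[0,1]$, we have

$$
\mathbf 1^\top Q_\vartheta\mathbf 1/n=(1-\alpha)^2/\sigma^2,\qquad \operatorname{tr}Q_\vartheta/n=(1+\omega\alpha^2)/\sigma^2 .
$$

The matrix $Q_\vartheta-Q_{\vartheta_0}$ has $O(n)$ non-zero entries. Each of these two quantities thus differs from its value at $\vartheta_0$ by at most $C\|Q_\vartheta-Q_{\vartheta_0}\|/\sqrt n$. The logarithm of their ratio does not involve $\sigma$, and its derivative in $\alpha$ is

$$
-\frac{2(1+\omega\alpha)}{(1-\alpha)(1+\omega\alpha^2)}\le-c .
$$

Hence $|\alpha-\alpha_0|+|\sigma-\sigma_0|\le C\|Q_\vartheta-Q_{\vartheta_0}\|/\sqrt n$. In addition,

$$
X(\beta-\beta_0)=A(\alpha)(\mu_\theta-\mu_{\theta_0})-(\alpha-\alpha_0)W\mu_{\theta_0}.
$$

Assumption 2.1(i) and (F3) now give (A.2).

The quasi-log-likelihood divided by $n$ has the form $\eta(\vartheta)^\top S-\chi_n(\vartheta)$. Here $\chi_n$ is non-random, $\eta$ is Lipschitz and does not depend on $n$, and

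$$
S:=n^{-1}\big(Y^\top Y,\ Y^\top WY,\ \|WY\|^2,\ Y^\top X,\ Y^\top W^\top X\big)^\top .
$$

Let $s_0$ be the mean of $S$ under the working model at $\vartheta_0$. Fact (F1) gives $\|\mathbb ES-s_0\|\le C\delta$, and (F2) gives $\mathbb E\|S-\mathbb ES\|^2\le C/n$. Since $\tilde\vartheta$ maximizes the quasi-likelihood,

$$
n^{-1}\mathrm{KL}(\vartheta_0,\tilde\vartheta)\le\{\eta(\tilde\vartheta)-\eta(\vartheta_0)\}^\top(S-s_0).
$$

By (A.2), $\|\tilde\vartheta-\vartheta_0\|\le C\|S-s_0\|$, and the lemma follows. ∎

**Proof of Theorem 2.1.** Substitute $Y=\mu+M\varepsilon$ into $T_2(\theta)$. The result is a polynomial in $\theta$ with boundedly many terms. Apart from constants, each coefficient is a sum of boundedly many expressions $\varepsilon^\top B_1\Lambda B_2\varepsilon$ and $x^\top\Lambda B_2\varepsilon$, where $B_1$ and $B_2$ have bounded operator norms and $x$ has bounded entries. By (F2), each coefficient has standard deviation $O(\|\lambda\|)$.

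The same argument applies to $(1-\alpha)^2T_1(\theta)$ with $L/n$ in place of $\Lambda$, and gives standard deviations $O(n^{-1/2})$. Since $\Theta$ is bounded and $\|\lambda\|\ge n^{-1/2}$, the variable

$$
\xi_n:=\max_{l=1,2}\ \sup_{\theta\in\Theta}|T_l(\theta)-\mathbb ET_l(\theta)|
$$

satisfies $\mathbb E\xi_n\le C\|\lambda\|$.

Let $\tilde\Delta:=\delta+\|\tilde\vartheta-\vartheta_0\|$. Lemma 2.1 and $n\|\lambda\|_\infty\ge1$ yield

$$
\hat\alpha_\lambda-\alpha_0=(1-\sigma_0^2/\tilde\sigma^2)(\tilde\alpha-\alpha_0)+O\big(\xi_n+\sqrt n\,\tilde\Delta\|H_\lambda\|+n\tilde\Delta^2\|\lambda\|_\infty\big).
$$

The first term on the right is $O(\tilde\Delta^2)$. Taking expectations and applying Lemma A.1,

$$
\mathbb E|\hat\alpha_\lambda-\alpha_0|\le C\big\{\|\lambda\|+(1+\sqrt n\,\delta)\|H_\lambda\|+(1+n\delta^2)\|\lambda\|_\infty\big\}.
$$

This is at most $Cr_n(\delta,\lambda)$, because $\|H_\lambda\|+\|\lambda\|_\infty\le C\|\lambda\|$. ∎

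### A.3 Proof of Theorem 3.1

The upper bound follows from Theorem 2.1. The lower bound uses two lemmas, the first of which is the dual of (1.1).

**Lemma A.2.** There are an antisymmetric matrix $K^0$ supported on linked pairs and vectors $v^0,u^0$ such that

$$
(K^0W)_{ii}+v^0_i+u^0_i=r_n(\delta)\quad\text{for every }i .
$$

They satisfy $\|K^0\|^2+\|v^0\|_1\le9n\delta^2$, $\|u^0\|\le1$, $|K^0_{ij}|\le1$ and $|v^0_i|\le k+5$.

*Proof.* Let $\mathcal S$ be the compact convex set of vectors with entries $(KW)_{ii}+v_i+u_i$, where $K$ is antisymmetric and supported on linked pairs, $\|K\|\le2\sqrt n\,\delta$, $\|v\|_1\le n\delta^2$, and $\|u\|\le1$.

We have $\sum_i\lambda_i(KW)_{ii}=\operatorname{tr}(KH_\lambda)/2$, and $H_\lambda$ is itself antisymmetric and supported on linked pairs. The support function of $\mathcal S$ is therefore $\lambda\mapsto r_n(\delta,\lambda)$. By homogeneity, $r_n(\delta)\,\mathbf 1^\top\lambda\le r_n(\delta,\lambda)$ for all $\lambda\in\mathbb R^n$. The separating hyperplane theorem gives $r_n(\delta)\mathbf 1\in\mathcal S$.

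In this representation, delete the entries of $K$ that exceed one in absolute value and transfer their contribution to $v$. This preserves antisymmetry and increases $\|v\|_1$ by at most $\|K\|^2\le4n\delta^2$. Finally, $|v^0_i|\le r_n(\delta)+k+1\le k+5$ by (3.1). ∎

Let $\Pi$ be the block-diagonal projection that takes residuals from the within-cell regressions on $\mathbf 1$ and $X\beta^\circ$. Assumption 3.1(ii) says that $\|(I-\Pi)\iota_j\|^2\le\bar p$. Thus every $z$ with at most $k+2$ non-zero entries satisfies

$$
\|(I-\Pi)z\|^2\le(k+2)\bar p\,\|z\|^2 .
\tag{A.3}
$$

The next lemma is a rank-sparsity incoherence argument of the kind used by Chandrasekaran et al. (2011).

**Lemma A.3.** Let $\mathcal E$ be a symmetric set of off-diagonal pairs with at most $k+2$ pairs in each row. Let $K'$ be antisymmetric and supported on $\mathcal E$. Then there is an antisymmetric $\tilde K=\Pi\tilde K\Pi$ that agrees with $K'$ on $\mathcal E$ and satisfies $\|\tilde K_{\mathcal C\mathcal C'}\|\le C\|K'_{\mathcal C\mathcal C'}\|$ for all cells $\mathcal C,\mathcal C'$.

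*Proof.* Let $B$ be supported on $\mathcal E$. Applying (A.3) to its rows and columns gives

$$
\operatorname{tr}(B^\top\Pi B\Pi)=\|\Pi B\Pi\|^2\ge\|B\|^2-\|(I-\Pi)B\|^2-\|B(I-\Pi)\|^2\ge\{1-(2k+4)\bar p\}\|B\|^2 .
$$

Hence the linear map that sends $B$ to the restriction of $\Pi B\Pi$ to $\mathcal E$ has an inverse of bounded norm. This map acts separately on each block $(\mathcal C,\mathcal C')$ and commutes with transposition. Let $B$ be the preimage of $K'$, and set $\tilde K:=\Pi B\Pi$. ∎

**Proof of Theorem 3.1.** Write $(\alpha,\beta,\sigma)$ for $\vartheta^\circ$. By Assumptions 2.2(ii) and 3.1(i), cells have at most $\bar m+1$ units and $q$ is bounded. We will choose a large constant $b\ge1$ and then a small constant $\epsilon\le b^{-2}$. In Steps 1–5, $C$ depends on neither.

*Step 1: Local scales.* Take $K^0,v^0,u^0$ from Lemma A.2 and set $(K,v,u,t):=\epsilon\,(K^0,v^0,u^0,r_n(\delta))$. Then

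$$
(KW)_{ii}+v_i=t-u_i,\qquad \|u\|\le\epsilon,\qquad 0\le t\le4\epsilon .
\tag{A.4}
$$

Define $h_i\ge0$ by

$$
h_i^2:=\epsilon\sum_j(2q+2)^{-d(i,j)}\Big\{\sum_l(K^0_{jl})^2+|v^0_j|\Big\}.
$$

At most $(\bar m+1)(q+1)^s$ units lie at distance $s$ from a given unit, so the weights $(2q+2)^{-d(i,j)}$ have bounded row and column sums. It follows that

$$
h_i\le C\sqrt\epsilon,\qquad \sum_ih_i^2\le C\epsilon n\delta^2,\qquad |K_{ij}|\le\sqrt\epsilon\,h_i,\qquad |v_i|\le h_i^2 .
\tag{A.5}
$$

The vector $h$ is constant on cells. By the triangle inequality for $d$, we also have $h_j\le Ch_i$ whenever $d(i,j)\le q+2$.

*Step 2: A local rotation.* The leverages in a cell sum to at least one, so every cell has $|\mathcal C|>2k+4$. The graph of unlinked pairs within $\mathcal C$ thus has minimum degree at least $|\mathcal C|-1-k\ge|\mathcal C|/2$. By Dirac's theorem, a graph on at least three vertices with this property has a Hamiltonian cycle. Let $\pi(i)$ be the successor of $i$ on the cycle of its cell.

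Extend $K$ by placing $h_i$ at $(i,\pi(i))$ and $-h_i$ at $(\pi(i),i)$. Apply Lemma A.3 with $\mathcal E$ consisting of all linked pairs and all cycle edges. The resulting matrix satisfies $|\tilde K_{ij}|\le Ch_i$, and it vanishes when $d(i,j)>1$.

By Vizing's theorem, the edges of a graph of maximum degree $q$ can be divided into $q+1$ matchings. Apply this to the graph of cells and write $\tilde K=\sum_{l=0}^{q+1}\tilde K^{(l)}$. Here $\tilde K^{(0)}$ contains the diagonal blocks, and $\tilde K^{(l)}$ contains the blocks of the $l$-th matching. Define the orthogonal matrix

$$
O:=\exp(\tilde K^{(0)})\exp(\tilde K^{(1)})\cdots\exp(\tilde K^{(q+1)}).
$$

Since $\tilde K^{(l)}=\tilde K^{(l)}\Pi$, the matrix $O$ fixes $X\beta$ and every vector that is constant on cells. Each factor is block-diagonal, with blocks made of one cell or two adjacent cells. Hence $O_{ij}=0$ when $d(i,j)>q+1$, and expanding the factors gives

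$$
O=I+\tilde K+R,\qquad |R_{ij}|\le Ch_i^2 .
$$

For small $\epsilon$, (A.5) then implies

$$
|(O-I)_{ij}|\le Ch_i,\qquad O_{i\pi(i)}\ge h_i/2,\qquad |O_{ij}|\le C\sqrt\epsilon\,h_i\ \text{ for linked }i,j .
\tag{A.6}
$$

*Step 3: The first network.* Let $P_{ij}:=bh_i$ if $d(i,j)\le q+2$, and $P_{ij}:=0$ otherwise. Every column of $P$ is constant on cells, so $(O-I)P=0$. For $\tau$ in the box $\{|\tau_i|\le bh_i/2\text{ for all }i\}$, let $\Upsilon$ have entry $\tau_i$ at $(\pi(i),i)$ and zeros elsewhere. Put

$$
F:=P-b\operatorname{diag}(h)+\Upsilon,\qquad w:=F\mathbf 1,\qquad G:=\{I-\operatorname{diag}(w)\}W+F .
$$

We have $bh_i/2\le F_{ij}\le3bh_i/2$ if $i\ne j$ and $d(i,j)\le q+2$, and $F_{ij}=0$ otherwise. Also $0\le w_i\le Cbh_i\le1/2$ for small $\epsilon$. Thus $G$ is non-negative, is supported on $\mathcal U$, and has unit row sums.

Let $V:=(O-I)(I-\alpha G)$. Since $(O-I)P=0$,

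$$
V=(O-I)\big[I+\alpha b\operatorname{diag}(h)-\alpha\{I-\operatorname{diag}(w)\}W-\alpha\Upsilon\big].
$$

The matrix in brackets vanishes when $d(i,j)>1$. Its absolute column sums are at most $C$, because $b\sqrt\epsilon\le1$. Therefore

$$
|V_{ij}|\le Ch_i,\qquad V_{ij}=0\ \text{ if } d(i,j)>q+2 .
\tag{A.7}
$$

As $\tilde K$ has a zero diagonal and agrees with $K$ on linked pairs,

$$
V_{ii}=-\alpha\{(KW)_{ii}+O_{i\pi(i)}\tau_i-f_i(\tau)\},
$$

where

$$
f_i(\tau):=R_{ii}(\alpha^{-1}+bh_i)-(RW)_{ii}+\sum_jO_{ij}w_jW_{ji}.
$$

By (A.6), the last sum is at most $Cb\sqrt\epsilon\,h_i^2$ in absolute value. Thus $|f_i(\tau)|\le Ch_i^2$ on the box.

Consider the continuous map whose $i$-th coordinate is $\{v_i+f_i(\tau)\}/O_{i\pi(i)}$ if $h_i>0$, and zero if $h_i=0$. This coordinate is at most $Ch_i$ in absolute value, so the map sends the box into itself when $b$ is large. Let $\tau$ be a fixed point, which exists by Brouwer's theorem. Then $O_{i\pi(i)}\tau_i-f_i(\tau)=v_i$ for every $i$, both sides being zero when $h_i=0$. By (A.4),

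$$
V_{ii}=-\alpha(t-u_i).
\tag{A.8}
$$

*Step 4: The second network.* Define $G'_{ii}:=0$ and, for $i\ne j$,

$$
(1-t)G'_{ij}:=G_{ij}-u_iW_{ij}-V_{ij}/\alpha=(1-w_i-u_i)W_{ij}+F_{ij}-V_{ij}/\alpha .
$$

By (A.7), $|V_{ij}/\alpha|\le F_{ij}$ for $i\neq j$ when $b$ is large. So $G'$ is non-negative and supported on $\mathcal U$. Moreover, $V\mathbf 1=(1-\alpha)(O-I)\mathbf 1=0$. Together with (A.8), this shows that the right side above sums over $j\ne i$ to $1-u_i-(t-u_i)=1-t$. Hence $G'\mathbf 1=\mathbf 1$.

Equations (A.7) and (A.8) give $|t-u_i|\le Ch_i$, and so

$$
|G_{ij}-W_{ij}|+|G'_{ij}-W_{ij}|\le Cbh_i .
$$

By (A.5), both $G-W$ and $G'-W$ have squared Frobenius norm at most $Cb^2\epsilon n\delta^2$ and $\|\cdot\|_1$-norm at most $Cb\sqrt\epsilon$. Set

$$
s:=1-\alpha t,\qquad \alpha':=\alpha(1-t)/s,\qquad \beta':=\beta/s,\qquad \sigma':=\sigma/s .
$$

Now fix $b$ and take $\epsilon$ small. Then $\vartheta'$ lies in $\bar\Theta$ and in the prescribed neighborhood of $\vartheta^\circ$, and both networks are within distance $\sqrt n\,\delta$ of $W$. Assumption 2.2(iii) and a Neumann series bound both $\|(I-\alpha G)^{-1}\|_1$ and $\|(I-\alpha'G')^{-1}\|_1$ by $\bar M$. With Gaussian errors, $(\vartheta^\circ,G)$ and $(\vartheta',G')$ therefore belong to $\mathcal P_n(\delta)$.

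*Step 5: Comparing the distributions.* The definition of $G'$ and (A.8) give

$$
s(I-\alpha'G')=O(I-\alpha G)-\alpha\operatorname{diag}(u)(I-W).
$$

Under the second model, $s(I-\alpha'G')Y\sim N(X\beta,\sigma^2I)$. This distribution is invariant under $O^\top$. With $N':=\alpha O^\top\operatorname{diag}(u)(I-W)$, the two models are thus

$$
(I-\alpha G)Y\sim N(X\beta,\sigma^2I)\qquad\text{and}\qquad(I-\alpha G-N')Y\sim N(X\beta,\sigma^2I).
$$

Their precision matrices differ by at most $C\|N'\|\le C\|u\|$ in Frobenius norm. Their means differ by $(I-\alpha G-N')^{-1}N'\mu$, where $\mu$ is the mean under the first model. This vector has norm at most $C\|u\|$, because $(I-W)\mu$ has bounded entries. By (F3), the divergence is at most $C\epsilon^2$. Pinsker's inequality bounds the total variation distance by $1/2$ for small $\epsilon$.

For any estimator, integrate $|\hat\alpha-\alpha|+|\hat\alpha-\alpha'|\ge|\alpha-\alpha'|$ against the minimum of the two densities. One of the two risks is then at least

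$$
\frac{|\alpha-\alpha'|}4=\frac{|\alpha|(1-\alpha)\,\epsilon\,r_n(\delta)}{4s}\ge c\,r_n(\delta).
$$

For the last statement of the theorem, repeat the construction with $K^0=0$, $u^0=0$, $v^0=\delta^2\mathbf 1$ and $t=\epsilon\delta^2$. Conditions (A.4) and (A.5) still hold. Now $N'=0$, so the two distributions coincide, while $|\alpha-\alpha'|\ge c\delta^2$. ∎

### A.4 Proofs of Propositions 3.1 and 3.2

We use the identity $(H_\lambda)_{ij}=W_{ij}\lambda_j-\lambda_iW_{ji}$.

**Proof of Proposition 3.1.** (i) With $\lambda_i\propto1/k_i$, the entry $W_{ij}\lambda_j$ is proportional to $1/(k_ik_j)$ on each edge. Hence $H_\lambda=0$. Since $0\le\lambda_i\le k/n$, the claim follows from (3.1).

(ii) For each $j$, there is an $i$ with $|(H_\lambda)_{ij}|=W_{ij}|\lambda_j|\ge c|\lambda_j|$. Thus $\|H_\lambda\|\ge c\|\lambda\|\ge cn^{-1/2}$, which gives the lower bound. The upper bound is (3.1).

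(iii) Uniform weights on the $n_0$ unnamed units give $H_\lambda=0$. With (3.1), this proves the upper bound. For the lower bound, suppose first that the named units carry total weight at least $1/2$. The argument in (ii) then gives $\|H_\lambda\|\ge cn^{-1/2}$. Otherwise, $\|\lambda\|\ge1/(2\sqrt{n_0})$ and $\|\lambda\|_\infty\ge1/(2n_0)$. ∎

**Proof of Proposition 3.2.** Choose $a\in(0,2)$ with $\gamma=4/(2+a)$. Use the ring, covariates and cells of Example 3.1, with $n$ a multiple of 54. Let $\mathcal U$ consist of the pairs at most four cells apart.

Separately from the cells, divide the ring into arcs of lengths $\ell\in\{2,4,8,\ldots\}$. Let $n_\ell$ be the number of units in arcs of length $\ell$. For $\ell\ge4$, use $\lfloor(2^a-1)n\ell^{-a-1}\rfloor$ arcs, and fill the remainder with arcs of length two. Then $n_\ell\le Cn\ell^{-a}$ and $n_\ell/n\to(2^a-1)\ell^{-a}$.

The first unit of each arc names only its successor. Every other unit names both neighbors with weight $1/2$. Since $\|W^j\|_1\le2j+1$, Assumption 2.2(iii) holds for a suitable $\bar M$. By Theorem 3.1, it suffices to evaluate $r_n(\delta)$.

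Label the weights in an arc $\lambda_1,\ldots,\lambda_\ell$, and put $\lambda_0:=0$. Up to sign, the non-zero entries of $H_\lambda$ involving these weights are $\lambda_1/2$, $\lambda_2-\lambda_1/2$, and $(\lambda_{j+1}-\lambda_j)/2$ for $2\le j<\ell$. Hence

$$
\|H_\lambda\|^2\asymp\sum_{\text{arcs}}\ \sum_{j\ge1}(\lambda_j-\lambda_{j-1})^2 .
\tag{A.9}
$$

Fix an arc length $\ell\asymp\delta^{-2/(2+a)}$, so that $\delta\ell^{a/2-1}\asymp\delta^2\ell^a\asymp\delta^\gamma$. Take $\lambda_j\propto j$ on the arcs of length $\ell$ and zero elsewhere. Then $\|\lambda\|_\infty\le C/n_\ell$, $\|\lambda\|\le Cn_\ell^{-1/2}$ and $\|H_\lambda\|\le C\ell^{-1}n_\ell^{-1/2}$. This gives $\limsup_n r_n(\delta)\le C\delta^\gamma$.

Conversely, take any admissible $\lambda$. If the arcs longer than $\ell$ carry total weight at least $1/2$, then $n\|\lambda\|_\infty\ge c\ell^a$. Otherwise, the remaining arcs carry weight at least $1/2$. An arc of length $\ell'$ has total weight at most $\ell'^{3/2}\{\sum_j(\lambda_j-\lambda_{j-1})^2\}^{1/2}$. By the Cauchy–Schwarz inequality and (A.9),

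$$
\frac14\le C\|H_\lambda\|^2\sum_{\ell'\le\ell}n_{\ell'}\ell'^2\le Cn\ell^{2-a}\|H_\lambda\|^2 .
$$

In either case, $r_n(\delta,\lambda)\ge c\delta^\gamma$. ∎

### A.5 Proof of Proposition 3.3

*Step 1: Expansion of the pseudo-true value.* Put $\nu:=\rho/(1+\rho)$, with $\nu=1$ if $\rho=\infty$. Rescaling the criterion does not change its minimizers, so we may use the weight

$$
\Psi(\alpha):=\{\nu\Omega^{-1}+(1-\nu)\alpha^2\Xi\}^{-1}.
$$

We have $1\le|\mathcal U(i)|\le\bar m$ and $\mathbb EY_j^2\asymp1$, so all eigenvalues of $\Xi$ are $\asymp1$. The smallest eigenvalue of $\Psi(\alpha)$ is thus at least $c$ on $\Theta$. Near $\alpha^\circ\ne0$, the matrix $\Psi$ is bounded and has bounded derivatives in $(\alpha,\Xi)$. These bounds are uniform in $\rho$.

Let $\Xi^\circ$ and $\Psi^\circ$ be the values of $\Xi$ and $\Psi(\alpha^\circ)$ when $G=W$. For a general $G$, we have $\varphi(\theta)=\varphi(\theta^\circ)-J_G(\theta-\theta^\circ)$, where $J_G:=Z^\top(W\mu,X)/n$. By (F1),

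$$
J_G=J+O(\delta),\qquad \Xi=\Xi^\circ+O(\delta),\qquad \varphi(\theta^\circ)=\alpha^\circ Z^\top D\mu^\circ/n+O(\delta^2)=O(\delta).
$$

Comparing the criterion at $\theta^*_\rho$ and at $\theta^\circ$ shows that $\varphi(\theta^*_\rho)=O(\delta)$. For small $\delta$, it follows that $\theta^*_\rho-\theta^\circ=O(\delta)$. This proves the upper bound and shows that $\theta^*_\rho$ is interior.

The first-order condition gives $J_G^\top\Psi(\alpha^*_\rho)\varphi(\theta^*_\rho)=O(\delta^2)$, because the derivative of the weight enters through a quadratic form in $\varphi(\theta^*_\rho)$. Therefore

$$
\alpha^*_\rho-\alpha^\circ=\alpha^\circ z^\top D\mu^\circ/n+O(\delta^2),\qquad z:=Z\Psi^\circ J(J^\top\Psi^\circ J)^{-1}\iota_1 .
\tag{A.10}
$$

The vector $z$ does not depend on $G$. It satisfies $z^\top W\mu^\circ=n$ and $z^\top X=0$. Since $\mu^\circ=\alpha^\circ W\mu^\circ+X\beta^\circ$,

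$$
z^\top(W\mu^\circ-\mu^\circ)=n(1-\alpha^\circ).
\tag{A.11}
$$

*Step 2: Variation within the uncertainty sets.* Let $o_i:=\max_{j\in\mathcal U(i)}\mu^\circ_j-\min_{j\in\mathcal U(i)}\mu^\circ_j$. Fix $i$, let $\mathcal C$ be its cell, and put $y:=(W\mu^\circ)_i$. Write

$$
\mu^\circ=y\mathbf 1+(\mu^\circ_i-y)\iota_i+x .
$$

Then $x_i=0$. Also $|x_j|\le o_i$ whenever $d(i,j)\le1$, because $y$ is a weighted average of $\mu^\circ$ over $\mathcal U(i)$. With $A=A(\alpha^\circ)$, we have $\Pi A\mu^\circ=\Pi X\beta^\circ=0$ and $\Pi A\mathbf 1=0$. Hence

$$
|\mu^\circ_i-y|\,\|(\Pi A\iota_i)_{\mathcal C}\|=\|(\Pi Ax)_{\mathcal C}\|\le Co_i .
$$

The vector $(A\iota_i)_{\mathcal C}$ has norm at least one and at most $k+1$ non-zero entries. By (A.3), $\|(\Pi A\iota_i)_{\mathcal C}\|^2\ge1/2$. Thus $|\mu^\circ_i-(W\mu^\circ)_i|\le Co_i$, and (A.11) yields $\sum_i|z_i|o_i\ge cn$.

*Step 3: Two unfavorable networks.* Let the $i$-th row of $W^+$ put weight one on a maximizer of $z_i\mu^\circ_j$ over $j\in\mathcal U(i)$. Define $W^-$ in the same way with a minimizer. For small $\delta$, the matrices $G^\pm:=W+(\delta/2)(W^\pm-W)$ define models in $\mathcal P_n(\delta)$. By (A.10), their pseudo-true interaction effects differ in absolute value by

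$$
\frac{|\alpha^\circ|\,\delta}{2n}\sum_i|z_i|o_i+O(\delta^2)\ge c\delta .
$$

At least one of them is therefore at distance $c\delta/2$ or more from $\alpha^\circ$. ∎
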